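# LIMIT LAWS FOR OJA'S MEDIANS UNDER HEAVY TAILS: SELF-NORMALIZATION AND ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

Oja's median minimizes an average of volumes of simplices, whose expectation is infinite if the observations have no mean. It is shown that this estimator is nevertheless $n^{1/2}$-consistent, and asymptotically standard normal after Studentization, for every elliptical law on $\mathbb R^d$, $d\ge2$, with a density bounded near the center, however heavy the tails. For such a law, $n^{1/2}$ times the error has a normal limit if and only if the truncated first moment is slowly varying. These facts follow from a general representation of Oja's $\alpha$-medians. It requires a symmetry and smoothness condition on the projections, a condition on the directions of the largest observations, and a moment of order $2\alpha-2$. For asymmetric laws with regularly varying tails we obtain, under regularity conditions, stable limits or inconsistency.

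*AMS subject classifications.* Primary 62F12; secondary 62E20, 60F05.

*Key words and phrases.* Oja's medians, heavy tails, self-normalization, normal mixtures, U-processes.

## 1. Introduction.

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on $\mathbb R^d$, $d\ge2$, and let $\alpha\ge1$. An empirical $\alpha$-median in the sense of Oja (1983) is any random vector $\theta_n$ that minimizes the convex function

$$O_n(\theta)=n^{-d}\sum_{i_1,\dots,i_d\le n}\big|\det(X_{i_1}-\theta,\dots,X_{i_d}-\theta)\big|^\alpha .\tag{1.1}$$

The case $\alpha=1$ is *Oja's median*, one of the standard affine equivariant medians. The case $\alpha=2$ gives the sample mean.

Arcones, Chen and Giné [(1994), Theorem 4.1] treated (1.1) as a U-process. They proved asymptotic normality of $\theta_n$ when $E|X|^{2\alpha}<\infty$, under regularity conditions that include a quadratic expansion of the expected criterion. See Oja and Niinimaa (1985) for normal data, Bose (1998) and Dürre and Paindaveine (2022) for Bahadur representations, and Godichon-Baggioni and Sallé (2026) for a recursive estimator. All the limit laws in this literature that we know of assume at least $E|X|^\alpha<\infty$.

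Moment conditions are awkward for a median. The univariate median needs none, and neither does the spatial median [Chaudhuri (1992)]. For Oja's median they look unavoidable. Although its influence function is bounded at symmetric laws [Niinimaa and Oja (1995)], the expected criterion is infinite when $E|X|=\infty$, and in the plane two outliers can carry the estimator away [Niinimaa, Oja and Tableman (1990)].

We show that they can be avoided. Let $\alpha=1$, and let $P$ be elliptical with center $0$ and $E|X|^{-1}<\infty$. This holds if $P$ has a density bounded near $0$, and it says nothing about the tails. Then $n^{1/2}\theta_n$ is stochastically bounded, and

$$\widehat\Sigma_n^{-1/2}n^{1/2}\theta_n\to_d N(0,I)\tag{1.2}$$

for an explicit, translation invariant statistic $\widehat\Sigma_n$. Moreover,

$$n^{1/2}\theta_n\ \text{has a normal limit}\iff r\mapsto E|X|I(|X|\le r)\ \text{is slowly varying at }\infty .\tag{1.3}$$

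So the limit is normal for the multivariate Cauchy law. For Student laws with fewer than one degree of freedom it is a mixture of normal laws, which we identify. The situation resembles that of self-normalized sums [Logan, Mallows, Rice and Shepp (1973)], and (1.3) is a counterpart of the theorem of Giné, Götze and Mason (1997) on Student's statistic.

In Section 2 we prove a general representation of $\theta_n$. The gradient of (1.1) for $\alpha=1$ is the sign statistic of Brown and Hettmansperger (1989) and Hettmansperger, Nyblom and Oja (1994). We read it as an average of one-dimensional sign statistics, which are insensitive to the tails. The weights form the surface area measure of the zonotope $\sum_i[-X_i,X_i]$; see Koshevoy, Möttönen and Oja (2003) for zonotopes in this context. These weights need not converge under any normalization, and the axes of the zonotope can differ by more than any power of $n$. For this reason we do not approximate the criterion by a quadratic. We linearize each coordinate of the gradient on its own scale and then apply a fixed point theorem.

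In Section 3 we prove (1.2) and (1.3) and find the limits for regularly varying tails. We also show that Oja's median is asymptotically normal for independent components with arbitrary tails, provided the projections have regular medians at a common center. In Section 4 we describe what happens without such a center.

Vectors are columns, $\mathbb S$ is the unit sphere, and $P_n$ and $P_{n,\theta}$ are the empirical measures of the $X_i$ and of the $X_i-\theta$. We put $\psi(s)=|s|^{\alpha-1}\operatorname{sign}s$, with $\psi(0)=0$. The cross product $c=c(x_1,\dots,x_{d-1})$ is defined by $c\cdot y=\det(x_1,\dots,x_{d-1},y)$. We let $\mathcal B$ be the space of bounded odd Borel functions on $\mathbb S$, with the supremum norm. Each $g\in\mathcal B$ is extended to $\mathbb R^d$ by $g(rw)=r^{\alpha-1}g(w)$ for $r>0$, and $g(0)=0$. A measure is *full* if no proper linear subspace carries it. The letter $C$ denotes constants that may change. For empirical processes we refer to van der Vaart and Wellner (1996), abbreviated VW.

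## 2. The argmin of Oja's criterion.

Let $\nu$ be a finite measure on $\mathbb R^d$ with a finite moment of order $\alpha$. Define

$$J_\nu g=\frac1{(d-1)!}\int c\,g(c)\,d\nu^{d-1}\in\mathbb R^d,\qquad g\in\mathcal B,\tag{2.1}$$

$$M_\nu=\int|x|^{\alpha-2}xx^\top d\nu,\qquad \kappa(\nu)=\int|x|^{\alpha-1}|M_\nu^{-1}x|\,d\nu ,\tag{2.2}$$

with $\kappa(\nu)=\infty$ if $\nu$ is not full. Note that $\kappa(\nu)\ge\operatorname{tr}(M_\nu^{-1}M_\nu)=d$. We place the center at $0$ and make the following assumptions.

(P1) $P$ is full and $E|X|^{2\alpha-2}<\infty$.

(P2) There is a continuous function $a>0$ on $\mathbb S$ such that
$$\sup_{w\in\mathbb S}|E\psi(w\cdot X-s)+a(w)s|=o(|s|)\quad\text{as }s\to0.$$

(P3) $\kappa(P_n)=O_P(1)$.

Condition (P2) implies that $a$ is even and that $E\psi(w\cdot X)=0$. For $\alpha=1$ it says that each $w\cdot X$ has median $0$ and a distribution function with derivative $a(w)/2$ there, uniformly in $w$. In that case $\Pr\{w\cdot X=0\}=0$ and (P1) is automatic. Condition (P3) excludes samples dominated by large observations whose directions are almost linearly dependent. It holds if $P$ is full and $E|X|^\alpha<\infty$, and Section 3 verifies it for classes of laws with arbitrary tails.

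For $t\in\mathbb R^d$ let $a_t(w)=a(w)\,w\cdot t$, $w\in\mathbb S$. For full $\nu$ define

$$H_\nu t=J_\nu a_t,\qquad \Phi_\nu=H_\nu^{-1}J_\nu,\qquad \phi_\nu(x)=\frac1{(d-1)!}\int c\,\psi(c\cdot x)\,d\nu^{d-1},$$

$$\Sigma(\nu)=H_\nu^{-1}\,E\big[\phi_\nu(X)\phi_\nu(X)^\top\big]\,H_\nu^{-1}.\tag{2.3}$$

The matrix $H_\nu$ is positive definite, and $\Phi_\nu a_t=t$. Let
$$G_n(w)=n^{-1/2}\sum_{i\le n}\psi(w\cdot X_i),$$
and let $G$ be the centered Gaussian process with covariance $K(w,w')=E\psi(w\cdot X)\psi(w'\cdot X)$. Then $\Sigma(\nu)$ is the covariance of $\Phi_\nu G$.

All these objects depend on $\nu$ only through the image $\nu^\circ$ of $|x|^\alpha\nu(dx)$ under $x\mapsto x/|x|$. Both $\kappa$ and $\Sigma$ are unchanged when $\nu$ is multiplied by a positive constant, and both are weakly continuous on the full measures on $\mathbb S$.

We put $\Sigma_n=\Sigma(P_n)$. To estimate it, take $h_n\to0$ with $n^{1/2}h_n\to\infty$, and let
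$$\widehat\nu=P_{n,\theta_n},\qquad \widehat a(w)=\frac1{2h_n}\int[\psi(w\cdot x+h_n)-\psi(w\cdot x-h_n)]\,d\widehat\nu .$$
Define $\widehat\Sigma_n$ by (2.3) with $\nu=\widehat\nu$, with $\widehat a$ in place of $a$, and with $\widehat\nu$ in place of the law of $X$. Matrices are set equal to $I$ when undefined, which happens with probability tending to zero.

**THEOREM 2.1.** *Assume* (P1)–(P3).

(a) *The sequences $n^{1/2}\theta_n$ and $\Sigma_n$ are stochastically bounded, and*
$$n^{1/2}\theta_n=\Phi_{P_n}G_n+o_P(1).$$

(b) *If $Z$ is $N(0,I)$ and independent of the sample, then for every bounded Lipschitz $f$,*
$$Ef(n^{1/2}\theta_n,\Sigma_n)-Ef(\Sigma_n^{1/2}Z,\Sigma_n)\to0 .$$

(c) *If also $\Pr\{X/|X|\in A\}>0$ for every $A\subset\mathbb S$ of positive surface measure, then $\Sigma_n^{-1}=O_P(1)$ and* (1.2) *holds.*

The proof uses an identity and two deterministic lemmas. Let $\nu$ be full, let $v=(v_1,\dots,v_d)$ be a basis of unit vectors, and write $x=\sum x^{(j)}v_j$. Put $T_j=\int|x|^{\alpha-1}|x^{(j)}|\,d\nu$. Let $\pi_j$ be the image of the probability measure $T_j^{-1}|x|^{\alpha-1}|x^{(j)}|\,\nu(dx)$ under $x\mapsto(\operatorname{sign}x^{(j)})\,x/|x|$. Then

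$$v_k\cdot J_\nu g=\pm\det(v)\Big(\prod_{j\ne k}T_j\Big)I_kg,\qquad I_kg:=\int g\big(c(u_j:j\ne k)\big)\prod_{j\ne k}\pi_j(du_j),\tag{2.4}$$

where the sign depends only on $k$ and $d$. Indeed, $v_k\cdot c=\pm\det(v)\det(x_i^{(j)})_{i<d,\,j\ne k}$. Since $g(c)$ is antisymmetric in the $x_i$, the $(d-1)!$ terms of this determinant contribute equally to (2.1). Since $g(c)$ is odd and homogeneous in each $x_i$, (2.4) follows. Note that $|I_kg|\le\|g\|$.

Let $D(\nu,\nu')$ be the supremum of $|\int f\,d(\nu-\nu')|$ over the functions $f$ with $f(0)=0$ and
$$|f(x)-f(y)|\le(|x|+|y|)^{\alpha-1}|x-y|.$$
A function that is homogeneous of degree $\alpha$ and Lipschitz on $\mathbb S$ is a multiple of such an $f$. For $g\in\mathcal B$ put
$$\omega(g,\varepsilon)=\inf\{\|g-g'\|+\varepsilon\operatorname{Lip}(g'):g'\in\mathcal B\},$$
where $\operatorname{Lip}$ is the Lipschitz constant on $\mathbb S$. This is a seminorm in $g$, bounded by $\|g\|$. If $g$ is continuous on $\mathbb S$, it tends to $0$ with $\varepsilon$.

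**LEMMA 2.2.** *Let $\nu$ be full. Put $\kappa=\kappa(\nu)$ and $N=M_\nu/\det M_\nu$, and let $\lambda$ be the least eigenvalue of $M_\nu$. With $C$ depending only on $d$, $\alpha$ and $a$:*

(i) $|NJ_\nu g|\le C\kappa^{d-1}\|g\|$.

(ii) *If $\alpha\le2$, then $H_\nu\ge(\min a)N^{-1}$ and $\|(NH_\nu)^{-1}\|\le C\kappa^{(d-1)^2}$.*

(iii) *If $D=D(\nu,\nu')\le\lambda$, then $|N(J_{\nu'}-J_\nu)g|\le C\kappa^{d-1}\omega(g,D/\lambda)$.*

**PROOF.** Use an orthonormal eigenbasis $e_1,\dots,e_d$ of $M_\nu$, with eigenvalues $\lambda_j$. Then $N$ is diagonal, with $k$th entry $1/\prod_{j\ne k}\lambda_j$, and $T_j\le\kappa\lambda_j$. So (i) follows from (2.4).

For (ii), replace $\nu$ by $\nu^\circ$. Then $|c|\le1$, so $|c|^{\alpha-2}\ge1$, and the Cauchy–Binet formula gives
$$H_\nu\ge\frac{\min a}{(d-1)!}\int cc^\top d\nu^{d-1}=(\min a)\operatorname{adj}M_\nu=(\min a)N^{-1}.$$
Hence $\det(NH_\nu)\ge(\min a)^d$, while $\|NH_\nu\|\le C\kappa^{d-1}$ by (i). Now use $\|B^{-1}\|\le\|B\|^{d-1}/|\det B|$.

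For (iii), the numbers $T_j'$ attached to $\nu'$ satisfy $T_j'\le T_j+CD\le C\kappa\lambda_j$. Expanding the minor $c^{(k)}$ and using $|c|\le\prod|x_i|$, we get $|NJ_{\nu'}g|\le C\kappa^{d-1}\|g\|$. It therefore suffices to prove the bound $C\kappa^{d-1}\operatorname{Lip}(g)D/\lambda$ for Lipschitz $g$.

We replace $\nu$ by $\nu'$ in (2.1) one variable at a time. Call that variable $x$. Fix the other $d-2$ vectors $y=(y_i)$, which we may suppose linearly independent, and let $\beta\le\prod|y_i|$ be the volume they span ($\beta=1$ if $d=2$). Then $c=\beta Qx$, where $Q$ is the projection onto the plane orthogonal to $y$, followed by a quarter turn. We can write $c^{(k)}=z\cdot Qx$, where $|z|$ is the norm of the linear form $x\mapsto c^{(k)}(x,y)$. The $k$th coordinate of the integrand is then $\beta^{\alpha-1}(z\cdot Qx)g(Qx)$.

The map $u\mapsto ug(u)$ is homogeneous of degree $\alpha$, and $\|g\|\le\operatorname{Lip}(g)$ because $g$ is odd. So the integral in $x$ against $\nu'-\nu$ is at most
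$$C\operatorname{Lip}(g)\,D\,\beta^{\alpha-1}|z|\le C\operatorname{Lip}(g)\,D\prod_i|y_i|^{\alpha-1}\sum_{j\ne k}|c^{(k)}(e_j,y)|$$
in absolute value. Up to sign, $c^{(k)}(e_j,y)$ is the minor of $y$ that omits coordinates $j$ and $k$. Expand it and integrate each $y_i$ against $\nu$ or $\nu'$. The result is at most $C\operatorname{Lip}(g)D\kappa^{d-2}\sum_{j\ne k}\prod_{l\ne j,k}\lambda_l$. Division by $\prod_{l\ne k}\lambda_l$ gives the claim. □

In the next lemma there is no restriction on the condition number of $B$.

**LEMMA 2.3.** *Let $F:\mathbb R^d\to\mathbb R$ be convex, let $B$ be an invertible matrix, and let $\varepsilon<1$. Suppose that $|B\nabla F(t)-(t-t_0)|\le\varepsilon$ at all points of differentiability with $|t-t_0|<1$. Then every minimizer of $F$ is within $\varepsilon$ of $t_0$.*

**PROOF.** Every subgradient is a convex combination of limits of gradients [Rockafellar (1970), Theorem 25.6]. So the inequality holds for all subgradients at points with $|t-t_0|<1$. The set-valued map $t\mapsto t-B\,\partial F(t)$ has a closed graph and nonempty compact convex values, and it sends $\{|t-t_0|\le\varepsilon\}$ into itself. By Kakutani's theorem it has a fixed point there, and this point minimizes $F$. No minimizer satisfies $\varepsilon<|t-t_0|<1$. Since the set of minimizers is convex, the lemma follows. □

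**PROOF OF THEOREM 2.1.** We begin with the one-dimensional statistics. Put
$$\Psi_{n,\theta}(w)=\int\psi(w\cdot x)\,dP_{n,\theta}.$$
The functions $\psi(w\cdot x-s)$, $w\in\mathbb S$, $|s|\le1$, form a measurable VC-subgraph class [VW, Lemmas 2.6.15 and 2.6.18]. Its envelope $(1+|x|)^{\alpha-1}$ is square integrable, so the class is $P$-Donsker. As elements of $L_2(P)$, these functions are continuous in $(w,s)$ at every point $(w,0)$. Hence $G$ has continuous paths, $G_n\to G$ in law in $\mathcal B$, and
$$\omega(G_n,\varepsilon_n)=o_P(1)\quad\text{whenever }\varepsilon_n=o_P(1).\tag{2.5}$$
Asymptotic equicontinuity and (P2) also give, for each $R<\infty$,
$$\sup_{|t|\le R}\big\|n^{1/2}\Psi_{n,t/\sqrt n}-(G_n-a_t)\big\|=o_P(1).\tag{2.6}$$

Next we consider the weights. Write $H_n,\Phi_n,N_n$ for the objects attached to $P_n$. By truncation and the law of large numbers, there is $\lambda_0>0$ such that a.s. the least eigenvalue of $M_{P_n}$ eventually exceeds $\lambda_0$.

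We also have $(N_nH_n)^{-1}=O_P(1)$. For $\alpha\le2$ this follows from Lemma 2.2(ii) and (P3). For $\alpha>2$, (P1) gives $E|X|^\alpha<\infty$, so $P_n^\circ\to P^\circ$ a.s. and $N_nH_n$ has an invertible limit.

By Lemma 2.2 there are therefore $\xi_n=O_P(1)$ such that, with probability tending to one,
$$|\Phi_ng|\le\xi_n\|g\|,\qquad |H_n^{-1}J_\nu g-\Phi_ng|\le\xi_n\,\omega\big(g,D(P_n,\nu)\big)\tag{2.7}$$
for all $g\in\mathcal B$ and all $\nu$ with $D(P_n,\nu)\le\lambda_0$.

Let $\nu_n$ be any random measures with $D(P_n,\nu_n)=o_P(1)$. Taking $g=a_t$ in (2.7) shows that $H_n^{-1}H_{\nu_n}=I+o_P(1)$. Now use (2.5), together with the fact that $E\omega(G,\varepsilon)^2\to0$ as $\varepsilon\to0$. We obtain
$$\|\Phi_{\nu_n}\|=O_P(1),\qquad(\Phi_{\nu_n}-\Phi_n)G_n=o_P(1),\qquad\Sigma(\nu_n)-\Sigma_n=o_P(1).\tag{2.8}$$

*Proof of* (a). The determinant in (1.1) is affine in $\theta$. Differentiate it column by column and use the symmetry of the sum. This shows that
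$$-\alpha d\int c\,\psi(c\cdot x_d)\,dP_{n,\theta}^{\,d}=-\alpha\,d!\;J_{P_{n,\theta}}\Psi_{n,\theta}\tag{2.9}$$
is a subgradient of $O_n$ at $\theta$.

Let $F_n(t)=nO_n(t/\sqrt n)/(\alpha\,d!)$. We have $D(P_n,P_{n,\theta})\le|\theta|\int(2|x|+|\theta|)^{\alpha-1}dP_n$. So (2.5)–(2.7) and (2.9) give
$$H_n^{-1}\nabla F_n(t)=-\Phi_n(G_n-a_t)+o_P(1)=t-\Phi_nG_n+o_P(1),$$
uniformly over the points of differentiability in any bounded set. By (2.7), $\Phi_nG_n$ and $\Sigma_n$ are $O_P(1)$. Lemma 2.3 now yields (a).

*Proof of* (b). We separate the large observations, which determine the weights, from the others, which determine $G_n$. Let
$$\widetilde P_n=I(|x|\le r)P+I(|x|>r)P_n .$$
For fixed $r$, the Arzelà–Ascoli theorem and the law of large numbers give $D(P_n,\widetilde P_n)\to0$ a.s. We let $r=r_n\to\infty$ so slowly that $D(P_n,\widetilde P_n)=o_P(1)$.

Put $\widetilde X_i=X_i$ if $|X_i|\le r_n$. Otherwise let $\widetilde X_i$ be an independent draw from $P(\,\cdot\mid|x|\le r_n)$. The $\widetilde X_i$ are i.i.d. and independent of $\widetilde P_n$. Let $\widetilde G_n$ be their centered empirical process, indexed by the functions $\psi(w\cdot x)$.

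The difference $G_n-\widetilde G_n$ is a centered empirical process over differences of two VC-subgraph classes, each with envelope $|x|^{\alpha-1}I(|x|>r_n)$. By VW, Theorem 2.14.1,
$$E\|G_n-\widetilde G_n\|\le C\big(E|X|^{2\alpha-2}I(|X|>r_n)\big)^{1/2}\to0 .$$
So $\widetilde G_n\to G$ in law. By (a) and (2.8),
$$(n^{1/2}\theta_n,\Sigma_n)=\big(\Phi_{\widetilde P_n}\widetilde G_n,\Sigma(\widetilde P_n)\big)+o_P(1).$$

Condition on $\widetilde P_n$. On the event $\|\Phi_{\widetilde P_n}\|\le R$, the functionals $g\mapsto f(\Phi_{\widetilde P_n}g,\Sigma(\widetilde P_n))$ are uniformly bounded and uniformly Lipschitz. Convergence in law is uniform over such functionals [VW, Section 1.12]. We may thus replace $\widetilde G_n$ by an independent copy of $G$, and then $\Phi_{\widetilde P_n}G$ by $\Sigma(\widetilde P_n)^{1/2}Z$. One more use of (2.8) gives (b).

*Proof of* (c). We claim that the least eigenvalue of $\Sigma(\nu)$ is bounded away from zero on each set $\{\nu:\|\Phi_\nu\|\le R\}$. Suppose instead that $e_l^\top\Sigma(\nu_l)e_l\to0$ for unit vectors $e_l\to e$ and measures $\nu_l$ in this set.

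The functionals $e_l\cdot\Phi_{\nu_l}$ are integrals against signed measures on $\mathbb S$ of variation at most $R$. A weak limit point $\zeta$ of these measures satisfies
$$\int a(w)w\,d\zeta=e,\qquad\iint K\,d\zeta\,d\zeta=0 .$$
So the homogeneous function $\phi(x)=\int\psi(w\cdot x)\,\zeta(dw)$ vanishes $P$-a.s., and hence Lebesgue a.e. By Fubini's theorem, $E\phi(X-\theta)=0$ for almost every $\theta$. But (P2) gives $E\phi(X-\theta)=-e\cdot\theta+o(|\theta|)$, a contradiction. Thus $\Sigma_n^{-1}=O_P(1)$.

By (a), (P2) and the Donsker property, $\widehat a\to a$ uniformly in probability. Also $\int\psi(w\cdot x)\psi(w'\cdot x)\,d\widehat\nu\to K(w,w')$ uniformly in probability, because the products of two members of our VC-subgraph class form a Glivenko–Cantelli class. Since $\|\Phi_{\widehat\nu}\|=O_P(1)$, we get $\widehat\Sigma_n=\Sigma(\widehat\nu)+o_P(1)=\Sigma_n+o_P(1)$. Now (1.2) follows from (b). □

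**EXAMPLE 2.4** [Condition (P3) cannot be omitted]. We adapt the two-outlier phenomenon of Niinimaa, Oja and Tableman (1990). Let $d=2$ and $\alpha=1$. Fix an even number of points $x_j$ with distinct second coordinates, and add two points within distance $1$ of $(r,\sqrt r)$ and $(r,-\sqrt r)$, respectively. As $r\to\infty$, the sum of $|\det|$ over unordered pairs equals
$$\text{const}+2\sum_j\max\big(r|x_j^{(2)}-\theta^{(2)}|,\ \sqrt r\,|x_j^{(1)}-\theta^{(1)}|\big)-2\sqrt r\,\theta^{(1)}+O(1),$$
uniformly for bounded $\theta$. Take $s$ strictly between the two middle values of the $x_j^{(2)}$. For fixed $k$ and large $r$, the value at $(k+1,s)$ is smaller than every value on $\{|\theta|\le k\}$.

Now let $P=\frac23N(0,I)+\sum_{k\ge1}4^{-k}Q_k$, where $Q_k$ is uniform on the four unit discs centered at $(\pm r_k,\pm\sqrt{r_k})$. This law is symmetric. The densities of its projections are positive and jointly continuous in the direction and the argument, so (P2) holds.

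With probability bounded away from zero, a sample of size $4^k$ has one point in each right-hand disc of $Q_k$, and all its other points come from $N(0,I),Q_1,\dots,Q_{k-1}$. Choosing the $r_k$ successively large enough, we get $\liminf_k\Pr\{|\theta_{4^k}|>k\}>0$.

## 3. Elliptical and independent component models.

We call $P$ *round* if $P\{0\}=0$ and, after a linear change of coordinates, the conditional law of $X/|X|$ given $|X|$ has a density lying between two positive constants. Elliptical laws centered at $0$, with no atom there, are round. So is every law with a density $p$ such that $p(x)\le Cp(y)$ whenever $|x|=|y|$. Roundness does not restrict the tail of $|X|$.

Put $\ell(r)=E|X|^\alpha I(|X|\le r)$. By Feller [(1971), Section VIII.9], $\ell$ is slowly varying if and only if
$$r^\alpha\Pr\{|X|>r\}=o(\ell(r)),\qquad r\to\infty .\tag{3.1}$$

**THEOREM 3.1.** *Let $P$ be round and satisfy* (P1) *and* (P2). *Then* (P3) *and all the conclusions of Theorem* 2.1 *hold. Moreover, all the limit points in law of $n^{1/2}\theta_n$ are normal if and only if $\ell$ is slowly varying.*

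We need a convenient bound for $\kappa$, and the value of $\Sigma(\nu)$ when $\nu$ is dominated by $d$ directions.

**LEMMA 3.2.** *For every full $\nu$ and every basis $z_1,\dots,z_d$,*
$$\kappa(\nu)\le C\,\frac{\prod_kT(z_k)}{|\det(z_1,\dots,z_d)|\det M_\nu},\qquad T(z):=\int|x|^{\alpha-1}|z\cdot x|\,d\nu .$$
*Consequently,* (P3) *is invariant under invertible linear maps.*

**PROOF.** Let $B$ have rows $z_k^\top/T(z_k)$. The rows of $BM_\nu$ have length at most one, so $\|(BM_\nu)^{-1}\|\le C/|\det(BM_\nu)|$. Also $\int|x|^{\alpha-1}|Bx|\,d\nu\le d$. The bound follows from $M_\nu^{-1}x=(BM_\nu)^{-1}Bx$.

Let $\nu'$ be the image of $\nu$ under $A$. Then $M_{\nu'}\ge C^{-1}AM_\nu A^\top$, where $C$ now depends on $A$. Apply the bound to $\nu'$ with $z_k=(A^\top)^{-1}e_k$, where the $e_k$ are orthonormal eigenvectors of $M_\nu$. This gives $\kappa(\nu')\le C\kappa(\nu)^d$. □

Conditions (P1), (P2) and (3.1) are also invariant, and the set of minimizers of (1.1) is equivariant. So we may change coordinates freely.

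For a basis $v$ of unit vectors, let $w_k$ be a unit vector orthogonal to the $v_j$, $j\ne k$. Let $\Sigma^v$ be the covariance of the solution $t$ of
$$a(w_k)\,w_k\cdot t=G(w_k),\qquad k=1,\dots,d.\tag{3.2}$$
For $\alpha=1$ this is the asymptotic covariance of the coordinatewise median in the basis $v$. With $\pi_k$ as in (2.4), put
$$\delta(\nu,v)=\max_k\int|u-v_k|\,\pi_k(du).$$

**LEMMA 3.3.** *If the bases $v^l$ converge to a basis $v$ and $\delta(\nu_l,v^l)\to0$, then $\Sigma(\nu_l)\to\Sigma^v$.*

**PROOF.** By (2.4), $\Phi_{\nu_l}g$ is the solution $t$ of the system $I_ka_t=I_kg$, $k\le d$. For continuous $g$ we have $I_kg\to g(c(v_j:j\ne k))$, which is a fixed nonzero multiple of $g(w_k)$. So the operators $\Phi_{\nu_l}$ are uniformly bounded, and $\Phi_{\nu_l}G$ converges to the solution of (3.2). Apply dominated convergence. □

**PROOF OF THEOREM 3.1.** Work in the coordinates of the definition of roundness. Relabel the sample so that $|X_1|\ge\dots\ge|X_n|$, and put
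$$U_i=X_i/|X_i|,\qquad\rho_i=|X_i|^\alpha,\qquad\tau_k=\sum_{i\ge k}\rho_i .$$
Given the radii, the $U_i$ are independent, with densities bounded above and below by fixed positive constants.

First we verify (P3). Let $z_1,\dots,z_d$ be the Gram–Schmidt basis of $U_1,\dots,U_d$. Then $nT(z_k)\le\tau_k$ for $\nu=P_n$. Let $A$ range over the $d$-subsets of $\{1,\dots,n\}$, and put $\rho_A=\prod_{i\in A}\rho_i$. We have
$$n^d\det M_{P_n}=\sum_A\rho_A\det(U_i:i\in A)^2,\qquad d!\sum_A\rho_A\ge\tau_1\cdots\tau_d .$$
The identity is the Cauchy–Binet formula. The inequality holds because deleting any $k-1$ of the $\rho_i$ leaves a sum of at least $\tau_k$.

Given the radii, each event $|\det(U_i:i\in A)|<\varepsilon$ has probability at most a nonrandom number $p(\varepsilon)$, with $p(0+)=0$. By Markov's inequality, the sets $A$ for which this event occurs carry more than half of $\sum\rho_A$ with probability at most $2p(\varepsilon)$. Lemma 3.2 gives
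$$\Pr\{\kappa(P_n)>C\varepsilon^{-2}\}\le2p(\varepsilon),\qquad n\ge d.$$
So (P3) holds. The hypothesis of Theorem 2.1(c) is immediate from roundness.

Suppose next that $\ell$ is slowly varying. Choose $r_n\to\infty$ with $n\ell(r_n)/r_n^\alpha\to1$, and let $\sigma_n=(I(|x|\le r_n)P)^\circ/\ell(r_n)$. By (3.1), $n\Pr\{|X|>r_n\}\to0$. For each $\varepsilon\in(0,1)$,
$$E|X|^{2\alpha}I(|X|\le r)\le(\varepsilon r)^\alpha\ell(r)+r^\alpha(\ell(r)-\ell(\varepsilon r)),$$
so the left side is $o(r^\alpha\ell(r))$. Truncation at $r_n$ and Chebyshev's inequality now give
$$r_n^{-\alpha}\sum_i\rho_if(U_i)-\int f\,d\sigma_n=o_P(1)$$
for every continuous $f$ on $\mathbb S$. The probability measures $\sigma_n$ have densities bounded below, so they lie in a compact set of full measures. Hence
$$\Sigma_n-\Sigma(\sigma_n)=o_P(1).\tag{3.3}$$
The matrices $\Sigma(\sigma_n)$ are not random, and Theorem 2.1(b) shows that every limit point is normal.

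Suppose finally that (3.1) fails. Then there are $r_j\to\infty$ and $C_0$ with $\ell(r_j)\le C_0r_j^\alpha p_j$, where $p_j=\Pr\{|X|>r_j\}$. We consider only the sample sizes $n=\lceil1/p_j\rceil$. Passing to a further subsequence, we assume that $\Sigma_n\to_d\Sigma_\infty$. We claim that every $\Sigma^v$ belongs to the support of $\Sigma_\infty$.

Fix $v$, an integer $L\ge1$ and a small $\eta>0$, and let $m=Ld$. The probability that exactly $m$ radii exceed $r_j$ tends to $e^{-1}/m!$. Given this event, $\tau_{m+1}$ has mean at most $2C_0r_j^\alpha$ for large $j$. So $\Pr\{\tau_{m+1}\le4C_0\rho_m\}$ stays away from zero. By roundness, so does the probability of the event
$$\tau_{m+1}\le4C_0\rho_m,\qquad|U_i-v_k|\le\eta\ \text{ whenever } i\le m,\ i\equiv k\ (\mathrm{mod}\ d).\tag{3.4}$$

On this event, take coordinates in the basis $v'=(U_1,\dots,U_d)$. The indices congruent to $k$ give $nT_k\ge\frac12\max(\rho_k,L\rho_m)$. In the sum $nT_k\int|u-v_k'|\,d\pi_k$, the indices $i\le d$ contribute nothing. Each index with $d<i\le m$ contributes at most $C\eta\rho_k$, and the remaining indices together contribute at most $C\rho_m$. Here $C$ depends only on $v$ and $C_0$. Thus
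$$\delta(P_n,v')\le C(m\eta+1/L).$$
Take $L$ large and then $\eta$ small. By Lemma 3.3, (3.4) then places $\Sigma_n$ in any prescribed neighborhood of $\Sigma^v$. This proves the claim.

Along our subsequence, $n^{1/2}\theta_n\to_d\Sigma_\infty^{1/2}Z$, with $Z$ independent of $\Sigma_\infty$. Suppose this law is normal. By uniqueness of Laplace transforms, each $e^\top\Sigma_\infty e$ is a.s. constant. So $\Sigma^v$ is one matrix $\Sigma_*$ for all $v$, and (3.2) gives
$$K(w,w')=a(w)a(w')\,w^\top\Sigma_*w'\quad\text{for all }w,w'\in\mathbb S .$$
The functions $\psi(w\cdot x)$ then span a subspace of $L_2(P)$ of dimension at most $d$. By homogeneity and roundness, the same is true modulo Lebesgue null sets.

However, the failure of (3.1) implies $E|X|^\alpha=\infty$, so $\alpha<2$ by (P1). Then $\psi(w\cdot x)$ is smooth off $w^\perp$, but near no point of $w^\perp$ does it agree a.e. with a $C^1$ function. Such functions with pairwise nonparallel $w$ are linearly independent. This contradiction completes the proof. □

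We now identify the limits. Recall that $P$ is *regularly varying*, with index $\gamma>0$ and spectral measure $\sigma$, if $r^\gamma\Pr\{|X|>r\}$ is slowly varying and the law of $X/|X|$ given $|X|>r$ converges to $\sigma$. In that case we choose $b_n$ with $n\Pr\{|X|>b_n\}\to1$. For $\gamma<\alpha$ let
$$\mu_\gamma=\sum_{i\ge1}\Gamma_i^{-\alpha/\gamma}\delta_{V_i},$$
where the $\Gamma_i$ are the arrival times of a unit Poisson process and the $V_i$ are i.i.d. with law $\sigma$, independent of the $\Gamma_i$. This is the series of LePage, Woodroofe and Zinn (1981). For $\alpha=1$ its zonoid is a stable random convex set in the sense of Giné and Hahn (1985).

**PROPOSITION 3.4.** *Assume* (P1) *and* (P2). *If $E|X|^\alpha<\infty$, then $n^{1/2}\theta_n\to_dN(0,\Sigma(P))$. If $P$ is regularly varying with index $\gamma<\alpha$ and a full spectral measure, then*
$$n^{1/2}\theta_n\to_d\Sigma(\mu_\gamma)^{1/2}Z,$$
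*with $Z$ independent of $\mu_\gamma$.*

**PROOF.** In the first case, $P_n^\circ\to P^\circ$ a.s. In the second, the point process of the pairs $(|X_i|/b_n,X_i/|X_i|)$ converges to that of the pairs $(\Gamma_i^{-1/\gamma},V_i)$ [Resnick (2007), Chapter 6]. By Karamata's theorem, $nb_n^{-\alpha}\ell(\varepsilon b_n)\to\gamma\varepsilon^{\alpha-\gamma}/(\alpha-\gamma)$, so the small points are negligible. Hence
$$nb_n^{-\alpha}P_n^\circ\to_d\mu_\gamma .\tag{3.5}$$
Both limits are a.s. full. Continuity and scale invariance of $\kappa$ and $\Sigma$ give (P3) and the convergence in law of $\Sigma_n$. Apply Theorem 2.1(b). □

By equivariance, the next result covers elliptical laws. For $\alpha=1$ it gives (1.2) and (1.3).

**COROLLARY 3.5.** *Let $X=RU$, where $R>0$ is independent of $U$ and $U$ is uniform on $\mathbb S$. Assume that $ER^{\alpha-2}$ and $ER^{2\alpha-2}$ are finite.*

(i) *The sequence $n^{1/2}\theta_n$ is stochastically bounded, and* (1.2) *holds.*

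(ii) *It converges to a normal law if and only if $\ell$ is slowly varying. The limit is then $N(0,\Sigma_0)$, where*
$$\Sigma_0=\frac{d\,ER^{2\alpha-2}}{(d+\alpha-2)^2(ER^{\alpha-2})^2}\,I .$$

(iii) *If $\alpha=1$ and $\Pr\{R>r\}$ is slowly varying, then $n^{1/2}\theta_n\to_d(\Sigma^V)^{1/2}Z$, where $V$ consists of $d$ independent uniform directions, independent of $Z$.*

**PROOF.** Let $h(s)=-E\psi(U^{(1)}-s)$. The density of $U^{(1)}$ is proportional to $(1-u^2)^{(d-3)/2}$. It follows that $h(0)=0$, $h'(0)=(d+\alpha-2)E|U^{(1)}|^\alpha$ and $|h(s)|\le C|s|(1+|s|)^{(\alpha-2)_+}$. Since $E\psi(w\cdot X-s)=-ER^{\alpha-1}h(s/R)$, dominated convergence gives (P2) with the constant $a=h'(0)ER^{\alpha-2}$. So Theorem 3.1 applies.

In (3.3) each $\sigma_n$ is uniform. For uniform $\nu$ we have $\Phi_\nu g=(d/a)E[Ug(U)]$, and so
$$H_\nu^{-1}\phi_\nu(x)=(d/a)\,E|U^{(1)}|^\alpha\,|x|^{\alpha-2}x .$$
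This gives $\Sigma_0$, and (i) and (ii) follow.

For slowly varying tails, $\tau_{d+1}/\rho_d\to0$ in probability [Darling (1952); Arov and Bobrov (1960)]. The basis $v'=(U_1,\dots,U_d)$ has the law of $V$, and $\delta(P_n,v')\le C\tau_{d+1}/(\rho_d|\det v'|)$. Lemma 3.3 and Theorem 2.1(b) give (iii). □

**REMARK 3.6.** Under moment conditions, the matrix $\Sigma_0$ appears in Dürre and Paindaveine (2022). For $\alpha=1$ it is the asymptotic covariance of the spatial median. For the bivariate Cauchy density $(2\pi)^{-1}(1+|x|^2)^{-3/2}$ we have $ER^{-1}=1$ and $\ell(r)\sim\log r$, so $n^{1/2}\theta_n\to_dN(0,2I)$. In case (iii), Oja's median behaves like a transformation–retransformation median [Chakraborty and Chaudhuri (1996)] whose axes are the $d$ largest observations.

For independent components there is no such transition.

**THEOREM 3.7.** *Let $\alpha=1$. Assume* (P2), *and suppose that the coordinates of $X$ in some basis $v$ of unit vectors are independent. Then* (P3) *holds, and $n^{1/2}\theta_n$ converges to a centered normal law. If no coordinate has a finite mean, the limiting covariance is $\Sigma^v$.*

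Condition (P2) holds, for instance, if the coordinates have symmetric, bounded, continuous densities that are positive at $0$.

**PROOF.** We may take $v$ to be the canonical basis $e_1,\dots,e_d$. Consider the measures $\pi_k$ for $\nu=P_n$.

If $E|X^{(k)}|<\infty$, then $\pi_k$ converges a.s. to a nonrandom limit $\pi_k^\infty$. This limit charges no proper subspace. Its support contains $e_k$, because $0$ is in the support of each coordinate by (P2).

If $E|X^{(k)}|=\infty$, condition on the $k$th coordinates. The conditional mean of $\int|u-e_k|\,d\pi_k$ is
$$\sum_i|X_i^{(k)}|\,q(|X_i^{(k)}|)\Big/\sum_i|X_i^{(k)}|,$$
where $q$ is bounded and vanishes at infinity. This tends to $0$ a.s. So $\pi_k\to\pi_k^\infty:=\delta_{e_k}$ in probability.

Since $|x|\ge|x^{(k)}|$, the Cauchy–Binet formula gives
$$\frac{\det M_{P_n}}{\prod_kT_k}\ge\frac1{d!}\int\det(u_1,\dots,u_d)^2\prod_k\pi_k(du_k).$$
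The right side tends to a positive constant, and (P3) follows from Lemma 3.2.

Under $\prod_{j\ne k}\pi_j^\infty$ we have $c\ne0$ a.s. Hence $I_kg$ converges in probability to a constant for each continuous $g$. By (2.4) and Lemma 2.2(ii), the determinant of the system $I_ka_t=I_kg$, $k\le d$, has absolute value
$$\frac{\det H_{P_n}}{\prod_kT_k^{d-1}}\ge(\min a)^d\Big(\frac{\det M_{P_n}}{\prod_kT_k}\Big)^{d-1}.$$
So the limiting system is invertible. As in Lemma 3.3, $\Sigma_n$ converges in probability to a nonrandom matrix, which is $\Sigma^v$ if every $\pi_k^\infty$ equals $\delta_{e_k}$. Apply Theorem 2.1(b). □

**REMARK 3.8.** We do not claim that (P3) is necessary for the rate $n^{1/2}$. Nor do we prove that the moment of order $2\alpha-2$ is necessary, although it is vacuous for $\alpha=1$ and is the classical condition for the mean when $\alpha=2$. We do not know whether convergence to a nonnormal law in Corollary 3.5 forces a regularly or slowly varying tail.

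## 4. Laws without a center of symmetry.

In this section $\alpha=1$, and we drop (P2). Put $\Psi_\theta(w)=E\operatorname{sign}(w\cdot(X-\theta))$. When $E|X|<\infty$, also put
$$O(\theta)=E|\det(X_1-\theta,\dots,X_d-\theta)|,\qquad L(x)=d(d-1)\,E\big[c\,\Psi_0(c)\big],$$
where $c=c(x,X_2,\dots,X_{d-1})$.

**THEOREM 4.1.** *Let $P$ have an everywhere positive density. Suppose that it is regularly varying with index $\gamma$, and that its spectral measure $\sigma$ has support $\mathbb S$.*

(i) *If $\gamma<1$, then $\theta_n\to_d\theta(\mu_\gamma)$, where $\theta(\nu)$ is the unique solution of $J_\nu\Psi_\theta=0$. This limit is a.s. constant if and only if there is a point $\theta_0$ such that $w\cdot\theta_0$ is the median of $w\cdot X$ for every $w$.*

(ii) *Let $1<\gamma<2$, and suppose that $O(\theta)=O(0)+\frac12\theta^\top A\theta+o(|\theta|^2)$ with $A$ positive definite. Then*
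$$(n/b_n)\,\theta_n\to_dA^{-1}S,$$
*where $S$ is the centered $\gamma$-stable vector whose Lévy measure is the image of $\gamma r^{-\gamma-1}dr\,\sigma(du)$ under $(r,u)\mapsto rL(u)$, restricted to $\mathbb R^d\setminus\{0\}$. We have $S=0$ if and only if $L\equiv0$. For $d=2$, this happens if and only if every projection has median $0$.*

**PROOF.** Both parts use the following fact. If convex processes converge in finite-dimensional law to a process with an a.s. unique minimizer, then their minimizers converge in law [see Davis, Knight and Liu (1992)].

(i) For full $\nu$, the vector $-J_\nu\Psi_\theta$ is the gradient of
$$Q_\nu(\theta)=\frac1{(d-1)!}\int E\big(|c\cdot(X-\theta)|-|c\cdot X|\big)\,d\nu^{d-1}.$$
This function is strictly convex and tends to infinity with $|\theta|$. It is continuous in $\nu^\circ$. So $\theta(\nu)$ is well defined, continuous in $\nu^\circ$ and scale invariant.

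Let $\nu_{n,\theta}=(n/b_n)P_{n,\theta}$. By (3.5), $\nu_{n,0}^\circ\to_d\mu_\gamma$. Also $D(\nu_{n,\theta},\nu_{n,0})\le n|\theta|/b_n\to0$. The Glivenko–Cantelli theorem for half-spaces gives $\sup_\theta\|\Psi_{n,\theta}-\Psi_\theta\|\to0$ a.s., and $\Psi_\theta(w)$ is jointly continuous. Lemma 2.2 therefore shows that
$$J_{\nu_{n,\theta}}\Psi_{n,\theta}-J_{\nu_{n,0}}\Psi_\theta=o_P(1),$$
uniformly for bounded $\theta$. Integrating (2.9) along segments, we obtain
$$(n/b_n)^{d-1}\big(O_n(\theta)-O_n(0)\big)/d!=Q_{\nu_{n,0}}(\theta)+o_P(1).$$
Hence $\theta_n\to_d\theta(\mu_\gamma)$.

If a point $\theta_0$ as in the statement exists, then $\Psi_{\theta_0}=0$, so $\theta(\nu)\equiv\theta_0$. Conversely, suppose that $\theta(\mu_\gamma)=\theta_0$ a.s., and fix a basis $v$ of unit vectors. With positive probability, the first $d$ terms of $\mu_\gamma$ have nearly equal weights, carry nearly all the mass, and lie near $v_1,\dots,v_d$. By continuity, $\theta(\sum_k\delta_{v_k})=\theta_0$. This says that $\Psi_{\theta_0}(w_k)=0$ for each $k$, and $w_1$ is an arbitrary unit vector.

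(ii) For $\mathbf x=(x_1,\dots,x_d)$ write $\det(x_1-\theta,\dots,x_d-\theta)=\det\mathbf x-\theta\cdot q(\mathbf x)$, and let $f_\theta$ be the absolute value of this quantity. Then $|q|\le\sum_k\prod_{i\ne k}|x_i|$, so $q\in L_p(P^d)$ for $p<\gamma$. Put $s=q\operatorname{sign}\det\mathbf x$, which has mean $-\nabla O(0)=0$.

Let $\varepsilon_n=b_n/n$, and fix $t$. Define
$$k_n=\varepsilon_n^{-1}(f_{\varepsilon_nt}-f_0)+t\cdot s .$$
Then $0\le k_n\le2|t||q|\,I(|\det\mathbf x|\le\varepsilon_n|t||q|)$.

Let $U_n(f)$ denote the U-statistic with kernel $f$. Apply the martingale inequality of von Bahr and Esseen (1965) repeatedly to the terms of Hoeffding's decomposition. For $1<p\le2$ this gives
$$\big\|U_n(f)-P^df-d(P_n-P)P^{d-1}f\big\|_p\le Cn^{-2(1-1/p)}\|f\|_p .\tag{4.1}$$
For $p$ close to $\gamma$ from below, the right side is $o(\varepsilon_n)$ when $f=s$ or $f=k_n$. Also $n^{-1/2}=o(\varepsilon_n)$.

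In $P^{d-1}s(x)$, the term of $q$ that does not involve $x$ gives a bounded function. Each of the other $d-1$ terms gives $E[c\Psi_0(c)]$. Thus
$$\varepsilon_n^{-1}U_n(s)=b_n^{-1}\sum_{i\le n}\big(L(X_i)-EL(X)\big)+o_P(1)\to_dS,$$
because $L$ is continuous and homogeneous of degree one [Resnick (2007), Section 7.2].

The functions $P^{d-1}k_n$ are uniformly bounded on $\{|x|\le1\}$. For $|x|>1$, with $q^*=d\prod_{i=2}^d(1+|X_i|)$, we have
$$P^{d-1}k_n(x)\le2|t||x|\sup_{u\in\mathbb S}E\,q^*I\big(|\det(u,X_2,\dots,X_d)|\le\varepsilon_n|t|q^*\big).$$
The supremum tends to zero, by compactness of $\mathbb S$ and dominated convergence. For any function $f$ with $|f(x)|\le|x|$, truncation at $b_n$ and Karamata's theorem give
$$nE|(P_n-P)f|\le\big(nE|X|^2I(|X|\le b_n)\big)^{1/2}+2nE|X|I(|X|>b_n)\le Cb_n .$$
Hence $(P_n-P)P^{d-1}k_n=o_P(\varepsilon_n)$.

Finally, $P^dk_n=\varepsilon_n(\frac12t^\top At+o(1))$. By (4.1),
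$$\varepsilon_n^{-2}U_n(f_{\varepsilon_nt}-f_0)=-t\cdot\varepsilon_n^{-1}U_n(s)+\tfrac12t^\top At+o_P(1).$$
Since $O_n(\theta)$ is a constant multiple of $U_n(f_\theta)$, the convergence in (ii) follows. The Lévy measure vanishes exactly when $L\equiv0$, because $\sigma$ has support $\mathbb S$. For $d=2$ we have $L(x)=2c(x)\Psi_0(c(x))$, where $c$ is a quarter turn, and this proves the last assertion. □
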